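\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}
\title{Sharp Thresholds for Cost-Free Model Selection in Bandits and Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Thresholds for Cost-Free Model Selection}
\institute{}
\maketitle

\begin{abstract}
We study model selection over nested general function classes, for bandits and for episodic Markov decision processes (MDPs). Ghosh and Ray Chowdhury match the regret bound of an oracle that knows the correct class, up to an additive cost. They require every wrong model to be $\Delta$-far from the truth at every action, and their cost grows with $\Delta^{-4}$ and with the entropy of the largest class. We remove both the requirement and the dependence on the largest class, and we determine when an additive cost is needed at all. Let $d^*$ and $\beta^*$ be the eluder dimension and the metric entropy of the correct class. For bandits we use a margin $\Gamma$ that is positive whenever the truth lies outside the closure of the smaller classes. Up to logarithms, the cost over $T$ rounds vanishes once $\Gamma$ exceeds $d^*/\sqrt T$, and it is always at most $\min\{d^*\sqrt T,(d^*)^2/\Gamma,d^*/\Delta,1/\Delta^2\}$. For MDPs with $K$ episodes of fixed length, the corresponding threshold is $d^*\beta^*/\sqrt K$. Lower bounds show that both thresholds are sharp up to logarithms.
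\end{abstract}

\section{INTRODUCTION}

In \emph{model selection}, a learner receives nested hypothesis classes, at least one of which contains the true environment. It should do about as well as an oracle that is told the smallest such class. We consider two environments: (a) bandits with a general reward function and (b) episodic MDPs with a general transition kernel. Suppose the smallest correct class has eluder dimension $d^*$ and metric entropy $\beta^*$. The oracle's regret over $T$ steps is then at most of order $\sqrt{d^*\beta^*T}$ in (a) \cite{rvr13,rvr14}, and $H\sqrt{d^*\beta^*T}$ in (b), where $H$ is the episode length \cite{ayoub}.

Ghosh and Ray Chowdhury \cite{source} attain these bounds up to an additive \emph{cost of model selection}. For bandits their cost is of order $\Delta^{-4}+\beta_M$, up to logarithms. Here $\beta_M$ is the entropy of the largest class and $\Delta$ is a separation parameter. Their separability assumption forces every wrong model to be wrong at \emph{every} action, so it fails as soon as one wrong model predicts one action correctly. They leave its removal open. They also suggest that the dependence on the largest class cannot be avoided without further assumptions.

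\subsection{Our Contributions}

We give two algorithms, \emph{Screened Bandit Learning} (\texttt{SBL}) and \emph{Screened Reinforcement Learning} (\texttt{SRL}). They need no separability. Their guarantees involve neither the number of classes nor any class above the correct one.

For bandits, the regret of \texttt{SBL} is $\mathcal O(\sqrt{d^*\beta^*T})$ plus a cost of
\[
\tO\Big(\min\Big\{d^*\sqrt T,\ \frac{(d^*)^2}{\Gamma},\ \frac{d^*}{\Delta},\ \frac1{\Delta^2}\Big\}\Big),
\]
and the cost is zero when $\Gamma$ exceeds a threshold of size $\tO(d^*/\sqrt T)$ (Theorem~\ref{thm:bandit}). The margin $\Gamma$ only asks each wrong model to be wrong at \emph{some} action. Theorem~\ref{thm:bandit-lb} shows that the threshold and each of the four terms are optimal up to logarithms. The two theorems also determine how the threshold depends on the complexity of the wrong classes.

For MDPs, the cost of \texttt{SRL} is zero when a one-sided value margin exceeds a threshold of size $\tO(H^{3/2}d^*\beta^*/\sqrt K)$ (Theorem~\ref{thm:mdp}). Here the product $d^*\beta^*$ is necessary, already for $H=3$ (Theorem~\ref{thm:mdp-lb}). Thus the entropy of the correct class enters the cost for MDPs but not for bandits.

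\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The horizon $T\ge16$ and the confidence level $\delta\in(0,1)$ are given, and
\[
L=\lceil\log_2T\rceil,\qquad \lambda=3\log(2T/\delta).
\]
The letter $C$ denotes universal constants, and $\tO$ hides powers of $\lambda$. The least number of sup-norm balls of radius $1/T$ that cover $\cF$ is $\cN(\cF)$. As usual, selections are measurable and the maxima in optimistic planning are attained.

\subsection{Related Work}

\textbf{Model Selection in Online Learning:}
The closest results are \cite{source} and its companion \cite{companion}. Both assume separation at every action and pay for the largest class. Additive costs for contextual bandits with finitely many actions are studied in \cite{kpa}.

Black-box methods \cite{corral,lee} need no separation. In our setting, regret balancing and its relatives \cite{app,pdgb,cdp,dynamic,datadriven} give $\tO(d^*\beta^*\sqrt T)$, which is the best general bound we know of. Theorem~\ref{thm:bandit} removes the factor $\beta^*$ for bandits. Pacchiano et al.\ \cite{pdgb} also recover the oracle rate for large $T$, up to the number of base learners, when the misspecified learners violate their regret bounds by a gap. Our margins allow wrong models that recommend optimal decisions, and we locate the threshold sharply.

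Lower bounds on the price of adaptation appear in \cite{lattimore,zhu,marinov}. They scale with one complexity parameter, such as the number of arms, the dimension or the log-cardinality. Ours scale with the product of the eluder dimension and an entropy.

\textbf{RL with Function Approximation:}
Our base algorithms and the counting argument for the eluder dimension come from \cite{rvr13,rvr14,osband,ayoub}. Lemma~\ref{lem:entropy}, which bounds entropy by eluder dimension, has a precedent for kernel classes in \cite{jin}.

\textbf{Testing and Elimination:}
Foster et al.\ \cite{fkl} used the fact that testing a class can be cheaper than learning it. Our test combines action elimination \cite{evendar} with Levin's work investment strategy from property testing (see \cite{goldreich}). Running classes from the largest to the smallest, as \texttt{SRL} does, appears in \cite{hadiji,zhu}. Our lower bounds use soft covering in the style of Cuff \cite{cuff}.

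\section{Model Selection in Functional Bandits}

An unknown function $f^*:\cX\to[0,1]$ has a maximizer $x^*$. In round $t$ the learner plays $x_t$ and sees $y_t=f^*(x_t)+\epsilon_t$. Put $\gap(x)=f^*(x^*)-f^*(x)$. The regret is $\cR_T=\sum_{t\le T}\gap(x_t)$. Given the past and $x_t$, the noise $\epsilon_t$ is centered and $1$-sub-Gaussian. A known noise level $\sigma>1$ is handled by dividing all rewards by $\sigma$.

\subsection{Model Selection Objective}

We are given classes $\cF_1\subset\dots\subset\cF_M$ of functions $\cX\to[0,1]$, with $f^*\in\cF_M$. Let $m^*$ be the least $m$ with $f^*\in\cF_m$.

\begin{definition}[Eluder dimension \cite{rvr13}]
A sequence $x_1,\dots,x_n$ is \emph{$\alpha$-eluder} for $\cF$ if each $i$ has a witness pair $f,f'\in\cF$ with
\[
\sum\nolimits_{k<i}(f-f')^2(x_k)\le\alpha^2\quad\text{and}\quad|(f-f')(x_i)|>\alpha.
\]
The eluder dimension at scale $\alpha_0$ is the largest length of such a sequence over all $\alpha\ge\alpha_0$.
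\end{definition}

Let $d_m$ be the eluder dimension of $\cF_m$ at scale $1/T$, replaced by $1$ if it is zero. Put
\[
\beta_m=\log\cN(\cF_m)+\lambda,\qquad D_m=d_m\beta_m.
\]
These are nondecreasing in $m$, and a star denotes the value at $m^*$. The following two quantities are unknown to the learner, and either may be zero.

\begin{definition}[Margin and separation]
With $0/0=0$, let
\[
\Gamma=\inf_{f\in\cF_{m^*-1}}\sup_{x}\frac{(f-f^*)^2(x)}{\gap(x)+|(f-f^*)(x)|},\qquad
\Delta=\inf_{f\in\cF_{m^*-1}}\inf_x|(f-f^*)(x)|.
\]
Both are $\infty$ when $m^*=1$.
\end{definition}

Taking $x=x^*$ gives $\Gamma\ge\Delta$. Also $\Gamma\ge\frac12\inf_{f\in\cF_{m^*-1}}\|f-f^*\|_\infty^2$. Hence $\Gamma>0$ for \emph{every} instance when the classes are closed in the sup norm.

For comparison, \cite{source} assumes that each $x$ has a partner $x'\ne x$ with $|f^*(x)-f^*(x')|\le\eta$. For all such pairs and all $f\in\cF_{m^*-1}$, it requires $|f(x)-f^*(x')|\ge\Delta'$, where $\Delta'\ge2\sqrt{2\eta}$. The triangle inequality then gives $\Delta\ge\Delta'-\eta\ge7\Delta'/8$.

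\subsection{Algorithm: Screened Bandit Learning (\texttt{SBL})}

\paragraph{The Base Algorithm.}
We use the optimistic least-squares algorithm of Russo and Van Roy \cite{rvr13,rvr14} through the following guarantee. Suppose $f^*\in\cF_m$ and $x^*\in\cX'\subset\cX$. Run for at most $T$ rounds with class $\cF_m$ and action set $\cX'$, it has regret at most $C\sqrt{D_mT}$ with probability at least $1-\delta/2$. (Restricting the action set increases neither $d_m$ nor $\beta_m$.)

\paragraph{Thinning the Classes.}
For each $k\in[L]$, keep only the largest class with $\lceil\log_2D_m\rceil=k$, if there is one. Discard all other classes and relabel. Our regret bounds are trivial when $D^*>T$, so assume $D^*\le T$. Thinning then at most doubles each of $d^*,\beta^*,D^*$, and every kept class below the correct one was already a wrong class. It therefore suffices to analyze the thinned list, for which
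\begin{equation}\label{eq:thin}
M\le L,\qquad\sum_{m\le m^*}\sqrt{D_m}\le5\sqrt{D^*},\qquad\sum_{j>m}\sqrt{D_m/D_j}\le4.
\end{equation}

\paragraph{Our Approach.}
Stage $m$ tries to refute $\cF_m$, with a regret budget that is affordable if $\cF_m$ is correct. It maintains a set $\cG\subset\cF_m$ of surviving functions. A \emph{probe of length $n$ at $x$} plays $x$ for $n$ rounds, computes the mean reward $\bar y$, and deletes from $\cG$ every $f$ with
\[
|f(x)-\bar y|>\sqrt{2\lambda/n}.
\]
The larger classes only decide where to probe. Nothing is estimated in them, which is why their entropy does not appear in the cost. With $\Lambda=132L^3\lambda$, the parameters of stage $m$ are
\[
b=\frac{\sqrt{D_mT}}{L},\quad\gamma_i=2^{-i},\quad t_i=\frac b{\gamma_i},\quad u_i=\frac{\Lambda\beta_m}{t_i},\quad w_j=\frac{\Lambda d_j\beta_m}{b}\quad(j\ge m).
\]
Note that $b\ge1$ and $d_ju_i=w_j\gamma_i$.

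\begin{algorithm}[t]
\caption{Screened Bandit Learning (\texttt{SBL})}
Run stages $m=1,2,\dots$ until $T$ rounds have been played. A stage is abandoned as soon as $\cG$ is empty. If no stage is left, play arbitrarily.

Stage $m$ starts with $\cG=\cF_m$ and $\cX_0=\cX$, and runs epochs $i=0,1,\dots$:
\begin{enumerate}
\item Make a probe of length $\lceil t_i\rceil$ at any point of $\cX_i$.
\item If $\gamma_i<256w_m$, \emph{commit}: run the base algorithm with class $\cF_m$ and action set $\cX_i$ for all remaining rounds.
\item For each $j\ge m$, take a $\sqrt{d_ju_i}$-eluder sequence $S_j$ for $\cF_j$ in $\cX_i$ that cannot be extended within $\cX_i$. If it is nonempty, do the following for each level $r\in\{\frac12,\frac14,\dots\}$ with $r\ge u_i/4$. Draw $\lceil2L\beta_mr/u_i\rceil$ independent uniform points of $S_j$, and make a probe of length $\lceil32\lambda/r\rceil$ at each.
\item Pick $\hat f\in\cG$ and set $\cX_{i+1}=\{x\in\cX_i:\hat f(x)\ge\sup_{\cX_i}\hat f-\gamma_i/4\}$.
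\end{enumerate}
\end{algorithm}

\subsection{Performance Guarantee of \texttt{SBL}}

\begin{lemma}[Model selection of \texttt{SBL}]\label{lem:sbl}
In stage $m\le m^*$, let $I$ be the least $i\ge0$ with $\gamma_i<256w_{m^*}$. With probability at least $1-\delta/2$, the following hold in all these stages.
\begin{enumerate}
\item[(a)] Stage $m^*$ is never abandoned.
\item[(b)] If epoch $i\le I$ is reached, then $x^*\in\cX_i$ and $\gap\le\gamma_i$ on $\cX_i$.
\item[(c)] If $m<m^*$ and $\Gamma>256w_{m^*}$, the stage is abandoned before epoch $I$.
\item[(d)] If $m<m^*$, any completed probe of length greater than $8\lambda/\Delta^2$ ends the stage.
\end{enumerate}
\end{lemma}

\begin{lemma}[Entropy and eluder dimension]\label{lem:entropy}
If $d_m\le T$, then $\beta_m\le2\lambda d_m$.
\end{lemma}

Put $\kappa=\max_{m<m^*}\beta_m/d_m$, with $\kappa=0$ if $m^*=1$. By Lemma~\ref{lem:entropy}, $\kappa\le2\lambda$ whenever $D^*\le T$.

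\begin{theorem}[Cumulative regret of \texttt{SBL}]\label{thm:bandit}
Let $\omega=CL^4\lambda\,d^*\sqrt{\kappa/T}$. For every $f^*\in\cF_M$, with probability at least $1-\delta$,
\[
\cR_T\le C\sqrt{d^*\beta^*T}+\one\{\Gamma\le\omega\}\,\min\{1,\omega\}\,\min\Big\{T,\frac{CL^5\lambda^2}{\Delta^2}\Big\}.
\]
In particular, the second term is zero if $\Gamma>\omega$, and it is always
\[
\tO\Big(\min\Big\{d^*\sqrt{\kappa T},\ \frac{\kappa(d^*)^2}{\Gamma},\ \frac{d^*\sqrt\kappa}{\Delta},\ \frac1{\Delta^2}\Big\}\Big).
\]
\end{theorem}

\begin{remark}[Cost of model selection]
Under the assumption of \cite{source}, the cost falls from $\tO(\Delta^{-4}+\beta_M)$ to $\tO(\min\{d^*/\Delta,\Delta^{-2}\})$. So the dependence on the largest class can be removed with no added assumption. The extra logarithms lose nothing for $1/T\le\delta\le1/2$, since then $L^5\lambda^2/\Delta^2\le\Delta^{-4}+C\sqrt T$.
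\end{remark}

The next result shows that the threshold and the cost are sharp. Part (b) is the standard argument of \cite{lattimore} with a small shift added.

\begin{theorem}[Lower bounds for bandits]\label{thm:bandit-lb}
\begin{enumerate}
\item[(a)] Let $T\ge10^4$, $N\ge T^8$ and $d\ge\log N$ be integers. Let $R$ satisfy $\varepsilon:=d\log N/(1024R)\in(0,1/4]$. There are classes $\cF_1\subset\cF_2$, of sizes at most $N$ and $2N$ and eluder dimensions at most $C\log N$ and $Cd$, with the following property. If an algorithm has $\Pr(\cR_T\le R)\ge3/4$ on every member of $\cF_1$, then it has $\Pr(\cR_T\ge\varepsilon T/2)\ge1/2$ on some member of $\cF_2$ with $\Gamma\in[\varepsilon/2,2\varepsilon]$.
\item[(b)] Let $A\ge1$ and let $d$ be an integer with $288A^2\le d\le18A\sqrt T$. There are classes $\cF_1=\{f_0\}\subset\cF_2$, with $d+1$ functions on $d+1$ actions, with the following property. If an algorithm has $\Pr(\cR_T\le A\sqrt T)\ge3/4$ on $f_0$, then it has $\Pr(\cR_T\ge d\sqrt T/(288A))\ge1/2$ on some member of $\cF_2$ with $\Delta=1/(4\sqrt T)$.
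\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]\label{rem:sharp}
In (a), $\cF_1$ can be padded to have eluder dimension $\Theta(d_1)$, for any integer $d_1\in[\log N,d]$ (see the proof). An algorithm that meets the oracle bound on $\cF_1$ up to logarithms has $R=A\sqrt{d_1T\log N}$ with $A$ polylogarithmic. Then
\[
\varepsilon=\frac{d}{1024A}\sqrt{\frac{\log N}{d_1T}},
\]
which matches $\omega$ up to logarithms, including the factor $\sqrt\kappa$. The regret $\varepsilon T/2$ matches the first two cost terms. It exceeds the oracle bound by a factor $\sqrt{d/d_1}$, again up to logarithms. Part (b) shows that $d^*/\Delta$ is needed, and with $d\asymp A\sqrt T$ that $\Delta^{-2}$ is needed.
\end{remark}

\section{Model Selection in Markov Decision Processes}

There are $K$ episodes of length $H$, and $T=KH$. The initial state $s_1$ is fixed and the rewards $r(s,a)\in[0,1]$ are known. We are given nested classes $\cP_1\subset\dots\subset\cP_M$ of probability kernels, and $\cP_{m^*}$ is the first that contains the true kernel $P^*$.

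For a kernel $P$, let $V_{P,h}$ be its optimal value function at step $h$, with $V_{P,H+1}=0$, and let $\pi_P$ be a greedy policy. The model \emph{claims} the value $\hat J(P)=V_{P,1}(s_1)$, while $\pi_P$ has expected return $J(P)$ under $P^*$. Let $J^*=\hat J(P^*)$. The regret $\cR(T)$ is the sum over episodes of $J^*$ minus the expected return of the policy played.

Let $\cV_m=\{V_{P,h}:P\in\cP_m,\ h\in[H+1]\}$ and
\[
f_P(s,a,V)=\frac1H(PV)(s,a)=\frac1H\int V(s')\,P(ds'|s,a).
\]
Let $\cM_m=\{f_P:P\in\cP_m\}$, viewed as functions of triples with $V\in\cV_m$. Define $d_m,\beta_m,D_m$ from $\cM_m$ as before. This eluder dimension and this covering number are no larger than those used in \cite{source}.

\begin{definition}[Margin and separation]
With $\inf\emptyset=\infty$, let
\begin{align*}
\Gamma&=\inf\big\{J^*-\min\{\hat J(P),J(P)\}:\ P\in\cP_{m^*-1},\ \hat J(P)<J^*\big\},\\
\Delta^2&=\inf_{P,Q\in\cP_{m^*-1}}\ \inf_{(s_h,a_h)_{h\le H}}\ \frac1H\sum_{h=1}^H\big((P-P^*)V_{Q,h+1}\big)^2(s_h,a_h).
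\end{align*}
\end{definition}

The margin ignores every wrong model that claims at least $J^*$, and it is positive whenever $\cP_{m^*-1}$ is finite. As noted in \cite{source}, the separability assumption made there fails for constant $V$. Suppose it holds for the functions $V_{Q,h}$ with $2\le h\le H$, with parameters $\Delta'\ge2\sqrt{H\eta}$ and $H\ge2$. Then $\Delta\ge\sqrt{1-1/H}\,(\Delta'-\eta)\ge\Delta'/2$.

\subsection{Algorithm: Screened Reinforcement Learning (\texttt{SRL})}

\paragraph{The Base Algorithm.}
A \emph{run on $\cP_j$} is a variant of \texttt{UCRL-VTR} \cite{ayoub} that uses only its own data. In its $k$-th episode it selects $P_k$ and plays $\pi_{P_k}$. At each step $h$ it records
\[
z=(s_h,a_h,V_{P_k,h+1}),\qquad y=V_{P_k,h+1}(s_{h+1})/H.
\]
Let $\cL_k(P)$ be the sum of $(y-f_P(z))^2$ over the first $k$ episodes. The model $P_k$ maximizes $\hat J$ over
\[
\mathcal C_{k}=\Big\{P\in\cP_j:\ \cL_{k-1}(P)\le\inf_{Q\in\cP_l}\cL_{k-1}(Q)+2\beta_l\ \text{ for all }l\ge j\Big\}.
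\]
Each larger class has its own penalty, so the largest one plays no special role.

\paragraph{Our Approach.}
We thin the classes as before. Before trusting $\cP_m$, we make short trial runs on the larger classes, with lengths chosen as in regret balancing \cite{app,pdgb}. These runs give a lower confidence bound $v$ on $J^*$. A class whose best plausible model claims less than $v$ is refuted.

\begin{algorithm}[t]
\caption{Screened Reinforcement Learning (\texttt{SRL})}
Run stages $m=1,2,\dots$ until $K$ episodes have been played. If no stage is left, play arbitrarily. Stage $m$ starts with $v=0$.
\begin{enumerate}
\item For $j=M,M-1,\dots,m+1$, make a \emph{trial run} on $\cP_j$ with $n=\lceil KD_m/(L^2D_j)\rceil$ episodes. After it, set $v\leftarrow v\vee(\bar G-H\sqrt{\lambda/(2n)})$, where $\bar G$ is its average return.
\item Make a \emph{final run} on $\cP_m$ for all remaining episodes.
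\end{enumerate}
Before each episode of each run, abandon the stage if $\mathcal C_k=\emptyset$ or $\hat J(P_k)<v$.
\end{algorithm}

\subsection{Performance Guarantee of \texttt{SRL}}

\begin{lemma}[Model selection of \texttt{SRL}]\label{lem:srl}
With probability at least $1-\delta$, every run on $\cP_j$ in a stage $m\le m^*$ satisfies the following.
\begin{enumerate}
\item[(a)] For every $n$, its first $n$ episodes have $\sum_{k\le n}(\hat J(P_k)-J(P_k))\le9\sqrt{H^3D_{j\vee m^*}n}$.
\item[(b)] If $j\ge m^*$, then $\hat J(P_k)\ge J^*$ throughout, and the run does not abandon the stage.
\item[(c)] If $j<m^*$, each episode played has $\hat J(P_k)\ge J^*-11LH^{3/2}D^*/\sqrt{D_mK}$. Moreover, the run has at most $1+8H\beta^*/\Delta^2$ episodes.
\end{enumerate}
\end{lemma}

\begin{theorem}[Cumulative regret of \texttt{SRL}]\label{thm:mdp}
Let $\omega=CLH^{3/2}d^*\beta^*/\sqrt{D_1K}$. For every $P^*\in\cP_M$, with probability at least $1-\delta$,
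\[
\cR(T)\le CH\sqrt{Ld^*\beta^*T}+\one\{\Gamma\le2\omega\}\,\min\{H,\omega\}\,\min\Big\{K,\frac{CL^2H\beta^*}{\Delta^2}\Big\}.
\]
In particular, the second term is zero if $\Gamma>2\omega$, and it is always $\tO\big(H^3(d^*\beta^*)^2/(D_1\Gamma)\big)$.
\end{theorem}

\begin{remark}[Cost of model selection]
The cost in \cite{source} is $\tO(H^4/\Delta^4+H^2\log\cN(\cP_M))$. Ours is $\tO(\min\{T,H^2\beta^*/\Delta^2\})$. If $\Delta^{-2}\le d^*$, bounding the minimum by the geometric mean puts it within logarithms of the oracle term. Otherwise Lemma~\ref{lem:entropy} bounds it by $\tO(H^2/\Delta^4)$. When $\Gamma=\Delta=0$, the theorem recovers the known rate of regret balancing.
\end{remark}

\begin{theorem}[Lower bound for MDPs]\label{thm:mdp-lb}
Let $K\ge10^4$, $N\ge K^8$ and $d\ge\log N$ be integers. Let $R$ satisfy $\varepsilon:=d\log N/(1024R)\in(0,1/4]$. There are classes $\cP_1=\{P_0\}\subset\cP_2$ with $H=3$, $|\cP_2|=N+1$ and $d_2\le Cd$ with the following property. If an algorithm has $\Pr(\cR(T)\le R)\ge3/4$ on $P_0$, then it has $\Pr(\cR(T)\ge\varepsilon K/4)\ge1/2$ on some member of $\cP_2$ with $\Gamma=\varepsilon/2$.
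\end{theorem}

\begin{remark}[Bandits versus MDPs]
Take $R=A\sqrt K$ with $A$ polylogarithmic. Up to logarithms, the regret is then at least $d^*\beta^*\sqrt K$ at a margin of order $d^*\beta^*/\sqrt K$. So Theorem~\ref{thm:mdp} is sharp in $d^*,\beta^*,K$ and $\Gamma$, and Theorem~\ref{thm:bandit} cannot extend to MDPs. A bandit learner can repeat an action at will, whereas an MDP learner cannot choose to revisit a state.
\end{remark}

\section{Conclusion}

Model selection has no additive cost above a margin threshold, and we have determined this threshold up to logarithms for bandits and for MDPs of fixed episode length. The lower bounds are worst-case over classes of given complexity. We have not shown that the dependence on $H$ or on $\Delta$ is optimal for MDPs. We also make no claim of computational efficiency for general classes.

\clearpage
\appendix
\begin{center}\textbf{\LARGE Supplementary Material}\end{center}

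\section{Proofs for Bandits}

\subsection{Length and Accuracy of the Probes}

Consider an epoch of stage $m$ that reaches step 3. Then $\gamma_i\ge256w_m$, so
\begin{equation}\label{eq:range}
t_i\le\frac b{256w_m}=\frac T{256\Lambda L^2},\qquad\frac{256}T\le u_i\le\frac1{256}.
\end{equation}
Thus there are at most $L$ levels, and each has $\sqrt r\ge4/T$. Also $\sqrt{d_ju_i}\ge1/T$, so $S_j$ exists and has length at most $d_j$. Step 3 uses at most
\[
L^2\cdot\frac{4L\beta_mr}{u_i}\cdot\frac{33\lambda}r=t_i
\]
rounds. Hence the probes of any epoch use at most $3t_i$ rounds. Since $2^i\le t_i$, \eqref{eq:range} also shows that a stage has at most $L$ epochs.

\begin{lemma}\label{lem:probe}
With probability at least $1-\delta/2$, both of the following hold.
\begin{enumerate}
\item[(i)] Every completed probe has $|\bar y-f^*(x)|\le\sqrt{2\lambda/n}$.
\item[(ii)] In every stage $m\le m^*$, after step 3 of epoch $i$, every $f\in\cG$ has $\sup_{\cX_i}(f-f^*)^2\le w_{m^*}\gamma_i$.
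\end{enumerate}
\end{lemma}

\begin{proof}
The point and the length of a probe are fixed when it starts, and there are at most $T$ probes. So (i) fails with probability at most $2Te^{-\lambda}$.

For (ii), condition on the history at the start of step 3 and write $u=u_i$. Call $f\in\cF_m$ \emph{bad} if $\sup_{\cX_i}(f-f^*)^2>d^*u=w_{m^*}\gamma_i$. Partition $\cF_m$ into at most $\cN(\cF_m)$ cells of diameter at most $2/T$. In a cell that contains a bad function, fix one such function $f^\circ$, and put $e=f^\circ-f^*$.

Both $f^\circ$ and $f^*$ lie in $\cF_{m^*}$. If $\sum_{x\in S_{m^*}}e^2(x)\le d^*u$, this pair would witness an extension of $S_{m^*}$. Therefore $S_{m^*}$ is nonempty, and the uniform distribution $p$ on it has $\E_p e^2>u$. The smallest level $r_0$ is less than $u/2$, and $e^2\le1$ gives
\[
e^2\le r_0+\sum\nolimits_r r\,\one\{e^2>r\}.
\]
Taking expectations, some level $r$ has $p(e^2>r)\ge u/(2Lr)$. The probability that none of the draws from $S_{m^*}$ at this level has $e^2>r$ is at most $\exp(-\beta_m)$.

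Suppose a draw $x$ does have $e^2(x)>r$, and let $n=\lceil32\lambda/r\rceil$. Every $f$ in the cell satisfies
\[
|(f-f^*)(x)|>\sqrt r-2/T\ge\sqrt r/2\ge2\sqrt{2\lambda/n}.
\]
Under (i), this probe deletes the whole cell. A union bound over the cells and over at most $L^2$ epochs gives a total failure probability of at most $(2T+L^2)\exp(-\lambda)\le\delta/2$.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sbl}}

Work on the event of Lemma~\ref{lem:probe}. Parts (a) and (d) follow directly from (i). Write $w=w_{m^*}$. Since $w_m\le w$, there is no commitment before epoch $I$.

For $i<I$, part (ii) gives $|\hat f-f^*|\le\sqrt{w\gamma_i}\le\gamma_i/16$ on $\cX_i$. Suppose $x^*\in\cX_i$. Then $\sup_{\cX_i}\hat f$ is within $\gamma_i/16$ of $f^*(x^*)$. So for $x\in\cX_i$, the quantity $\sup_{\cX_i}\hat f-\hat f(x)$ is within $\gamma_i/8$ of $\gap(x)$. It follows that $x^*\in\cX_{i+1}$, and that
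\begin{equation}\label{eq:layers}
\gap\le3\gamma_i/8\ \text{ on }\cX_{i+1},\qquad\gap>\gamma_i/8\ \text{ on }\cX_i\setminus\cX_{i+1}.
\end{equation}
Part (b) is trivial for $i=0$, so it follows by induction.

For (c), note that $\Gamma\le1$, so $\Gamma>256w$ forces $I\ge1$. Suppose that epoch $I$ is reached. Take $f\in\cG$ at that moment and put $e=f-f^*$. If $x\in\cX_i\setminus\cX_{i+1}$ with $i<I$, then (ii) and \eqref{eq:layers} give
\[
e^2(x)\le w\gamma_i\le8w\gap(x).
\]
If $x\in\cX_I$, then $e^2(x)\le w\gamma_{I-1}<512w^2$, so $|e(x)|<23w$. In both cases $e^2(x)\le23w\,(\gap(x)+|e(x)|)$. Since $f\in\cF_{m^*-1}$, this gives $\Gamma\le23w$, a contradiction.
\qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

Write $d=d_m$. Divide $[0,1]$ into $q=\lceil T\sqrt d\rceil\le T^2$ intervals of equal length. Build a tree of subclasses with root $\cF_m$, as follows. If a node contains two functions that differ by more than $1/T$ at some point $x$, split it according to the interval containing $f(x)$.

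Two functions in a node of depth $k\le d$ have total squared difference at most $k/q^2\le1/T^2$ on the earlier splitting points. A split at depth $d$ would therefore produce a $(1/T)$-eluder sequence of length $d+1$, which is impossible. So there are at most $q^d$ leaves, each of diameter at most $1/T$. Hence $\beta_m\le2d\log T+\lambda\le2\lambda d$.
\qed

\subsection{Regret Bound of \texttt{SBL} (Proof of Theorem~\ref{thm:bandit})}

Work on the event of Lemma~\ref{lem:sbl}. By (a), only stages $m\le m^*$ occur. We divide the rounds into three groups.

\paragraph{1. Probes in epochs $i\le I$.}
By (b), each such epoch costs at most $3t_i\gamma_i=3b$. A stage therefore costs at most $3Lb=3\sqrt{D_mT}$. By \eqref{eq:thin}, the total is at most $15\sqrt{D^*T}$.

\paragraph{2. The commitment in stage $m^*$.}
It takes place in epoch $I$, where $x^*\in\cX_I$. Outside an event of probability $\delta/2$, it costs at most $C\sqrt{D^*T}$.

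\paragraph{3. All other rounds.}
These lie in stages $m<m^*$ that reach epoch $I$. In such a stage,
\[
256w_{m^*}=256\Lambda L\,d^*\sqrt{\beta_m/(d_mT)}\le\omega.
\]
By (c), there are no such rounds if $\Gamma>\omega$. Each of them plays in $\cX_I$, so by (b) it costs at most $\gamma_I\le\min\{1,\omega\}$.

It remains to count these rounds when $\Delta>0$. By (d), an epoch $i\ge1$ is entered only if $t_i\le16\lambda/\Delta^2$. The probes of such epochs use at most $96\lambda/\Delta^2$ rounds per stage. A commitment in a stage $m<m^*$ requires surviving a probe of length at least $t_i>T/(256\Lambda L^2)$. By (d), this implies $T\le2048\Lambda L^2\lambda/\Delta^2$. Whether or not such a commitment occurs, the third group has at most $\min\{T,CL^5\lambda^2/\Delta^2\}$ rounds. This proves the first bound of the theorem.

The second bound follows from $\one\{\Gamma\le\omega\}\le\omega/\Gamma$ and $\min\{T,n\}\le\sqrt{Tn}$.
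\qed

\section{Proofs for MDPs}

\subsection{Confidence Sets}

Fix a run on $\cP_j$ and condition on the history at its start. Let $\zeta=y-f_{P^*}(z)$. Given the past and $z$, it is centered and lies in an interval of length one. For a function $f$, let $\Err_k(f)$ be the sum of $(f-f_{P^*})^2(z)$ over the first $k$ episodes. We identify $P$ with $f_P$.

Fix $f$ and put $e=f-f_{P^*}$. By Hoeffding's lemma, $\exp(\sum(2\zeta e(z)-e^2(z)/2))$ is a supermartingale. Also
\[
\cL_k(f)-\cL_k(P^*)=\Err_k(f)-2\sum\zeta e(z).
\]
Fix $l\ge j$, so that all recorded triples lie in the domain of $\cM_l$. Apply Ville's inequality to each element of a smallest $[0,1]$-valued $1/T$-cover of $\cM_l$. Passing to the cover changes each of $\cL_k$ and $\Err_k$ by at most $2$, and $\beta_l\ge3$. So with probability at least $1-\exp(-\lambda)$,
\begin{equation}\label{eq:ls}
\cL_k(Q)-\cL_k(P^*)\ge\tfrac12\Err_k(Q)-2\beta_l\qquad\text{for all $k$ and all }Q\in\cP_l.
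\end{equation}
This does not require $P^*\in\cP_l$.

Let $G_k$ be the return of episode $k$. By the Azuma--Hoeffding inequality, for each $n$ the following hold for the first $n$ episodes, except with probability $3\exp(-\lambda)$:
\begin{equation}\label{eq:azuma}
-\sum\zeta\le\sqrt{nH\lambda/2},\qquad\Big|\sum_{k\le n}(G_k-J(P_k))\Big|\le H\sqrt{n\lambda/2}.
\end{equation}
There are at most $L^2$ runs. Thus \eqref{eq:ls} and \eqref{eq:azuma} hold for all runs, all $l\ge j$ and all $n$, except with probability $L^2(L+3K)\exp(-\lambda)\le\delta$. We work on this event.

If $j\ge m^*$, then \eqref{eq:ls} gives $P^*\in\mathcal C_k$ for all $k$. For any $j$, put $l=j\vee m^*$. Each $P\in\mathcal C_k$ has $\cL_{k-1}(P)\le\cL_{k-1}(P^*)+2\beta_l$, because $P^*\in\cP_l$. By \eqref{eq:ls},
\begin{equation}\label{eq:err}
\Err_{k-1}(P)\le8\beta_{j\vee m^*}\qquad\text{for all }P\in\mathcal C_k.
\end{equation}

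\subsection{Proof of Lemma~\ref{lem:srl}}

\paragraph{Part (a).}
Put $l=j\vee m^*$ and $e_k=f_{P_k}-f_{P^*}$. Fix $\alpha\ge1/T$. Go through the steps with $|e_k(z)|>\alpha$ in time order, where $k$ is the episode of the step. Put each into the first bin whose current contents satisfy $\sum e_k^2\le\alpha^2$.

Each bin is an $\alpha$-eluder sequence for $\cM_l$, so it has at most $d_l$ elements. When a step is placed, at most $H-1$ of the skipped bins contain a step of the same episode. By \eqref{eq:err}, at most $8\beta_l/\alpha^2$ other bins are skipped. So at most $d_l(H+8\beta_l/\alpha^2)$ steps have $|e_k(z)|>\alpha$. Integrating over $\alpha\in[0,1]$, the first $n$ episodes satisfy
\[
\sum|e_k(z)|\le1+Hd_l+\int_0^\infty\min\Big\{nH,\frac{8D_l}{\alpha^2}\Big\}\,d\alpha=1+Hd_l+2\sqrt{8D_lnH}.
\]
The Bellman equations of $P_k$ telescope along episode $k$ to give
\[
\hat J(P_k)-G_k=H\sum\nolimits_h(e_k(z)-\zeta).
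\]
With \eqref{eq:azuma}, we obtain
\[
\sum_{k\le n}(\hat J(P_k)-J(P_k))\le2H^2d_l+7.1\sqrt{H^3D_ln}.
\]
The left side is also at most $nH$. Since $\min\{nH,2H^2d_l\}\le\sqrt{2H^3D_ln}$, part (a) follows.

\paragraph{Part (b).}
By \eqref{eq:azuma} and $J(P_k)\le J^*$, we always have $v\le J^*$. For $j\ge m^*$ we have $P^*\in\mathcal C_k$, so $\hat J(P_k)\ge J^*\ge v$.

\paragraph{Part (c).}
A run with $j<m^*$ is preceded in its stage by a completed trial run on $\cP_{m^*}$, of length $n\ge KD_m/(L^2D^*)$. By (a), (b) and \eqref{eq:azuma}, after that trial run
\[
v\ge J^*-9\sqrt{H^3D^*/n}-H\sqrt{2\lambda/n}\ge J^*-11LH^{3/2}D^*/\sqrt{D_mK}.
\]
An episode is played only if $\hat J(P_k)\ge v$, which proves the first claim. Next, every $P\in\cP_j$ has $\Err_{k-1}(P)\ge(k-1)\Delta^2/H$. By \eqref{eq:err}, $\mathcal C_k$ is empty once $k-1>8H\beta^*/\Delta^2$.
\qed

\subsection{Regret Bound of \texttt{SRL} (Proof of Theorem~\ref{thm:mdp})}

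Work on the event of Lemma~\ref{lem:srl}. By (b), only stages $m\le m^*$ occur. Now let $k$ range over all $K$ episodes, and put $W=\sum_k(\hat J(P_k)-J(P_k))$.

In each trial run, bound the last episode by $H$ and apply (a) to the others. There are at most $L$ final runs, and their total length is at most $K$. Using the Cauchy--Schwarz inequality for the final runs,
\[
W\le HL^2+\frac{9\sqrt{H^3K}}L\sum_{m\le m^*}\sum_{j>m}\Big(\sqrt{D_m}+\sqrt{\frac{D^*D_m}{D_j}}\Big)+9\sqrt{LH^3D^*K}.
\]
By \eqref{eq:thin} and $L^2\le C\sqrt T$, this gives $W\le CH\sqrt{LD^*T}$. We also have
\[
\cR(T)=W+\sum\nolimits_k(J^*-\hat J(P_k)).
\]
By (b) and (c), a term of the last sum is positive only in a run with $j<m^*$, and it is then at most $\min\{H,\omega\}$. These runs have at most $\min\{K,L^2+8L^2H\beta^*/\Delta^2\}$ episodes in total. Absorbing another $HL^2$ into the first term proves the bound when $\Gamma\le2\omega$.

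Now let $\Gamma>2\omega$. If $0<J^*-\hat J(P_k)\le\omega$, the definition of $\Gamma$ forces $J^*-J(P_k)\ge\Gamma>2\omega$. So every episode has
\[
J^*-\hat J(P_k)\le\tfrac12(J^*-J(P_k)).
\]
Summing gives $\cR(T)\le W+\cR(T)/2$, that is, $\cR(T)\le2W$. The last claim of the theorem holds because the second term is at most $2\omega^2K/\Gamma$.
\qed

\section{Proofs of the Lower Bounds}

\subsection{A Hard Family}

Let $T\ge10^4$, $N\ge T^8$, $S\le N$ and $d\ge\log N$ be positive integers, and let $\varepsilon\in(0,1/4]$. Put
\[
\tau=\varepsilon/\sqrt d\le\varepsilon/6,\qquad n=d\log N/(32\varepsilon^2).
\]
Consider the following game with $T$ rounds. In each round a uniform context $s\in[S]$ is shown, and the learner picks $a\in\{0\}\cup[N]$. It sees a Bernoulli outcome. The mean is $\frac12+\frac\varepsilon2$ for the \emph{safe} action $0$, and $\frac12+g(s,a)$ for a \emph{risky} action $a\in[N]$.

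Given sign patterns $\xi_\theta:[S]\times[N]\to\{\pm1\}$ for $\theta\in[2N]$, define
\[
g_\theta(s,a)=\begin{cases}\varepsilon,&a=\theta,\\ \tau\xi_\theta(s,a),&a\ne\theta.\end{cases}
\]
Thus $g_\theta$ has a spike exactly when $\theta\le N$. We use the following laws of the game:
\begin{itemize}
\item $Q_0$, where $g=0$;
\item $Q_\xi$, where $g=\tau\xi$, and its average $Q$ over a uniform sign pattern $\xi$;
\item $Q_+$ and $Q_-$, where $g=g_\theta$ with $\theta$ uniform on $[N]$ and on $[2N]\setminus[N]$, respectively.
\end{itemize}

\begin{lemma}\label{lem:hard}
The patterns $\xi_\theta$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] At every scale, the class $\{0\}\cup\{g_\theta:\theta\in[2N]\}$ has eluder dimension at most $Cd$, and $\{g_\theta:\theta>N\}$ has eluder dimension at most $C\log N$.
\item[(b)] For every learner, the event $E$ that it makes at most $n$ risky plays satisfies
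\[
Q(E)\ge Q_-(E)-0.03,\qquad Q_+(\text{action $\theta$ is never played})\ge Q(E)-0.04.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw all signs independently and uniformly. We show that each part fails with probability less than $1/2$.

\emph{Part (a).} Let $p=100\lceil\log N\rceil$. Say that an edge $\{\theta,\theta'\}$ \emph{disagrees} at a point $z=(s,a)$ if $\xi_\theta(z)\ne\xi_{\theta'}(z)$. Fix $p$ distinct points and a forest on $[2N]$ with $p$ edges. The $p^2$ disagreement indicators are independent fair bits, so their sum is at most $p^2/4$ with probability at most $\exp(-p^2/8)$. There are at most $N^{5p}$ choices, and $N^{5p}\exp(-p^2/8)<1/2$. So we may assume that
\begin{equation}\label{eq:forest}
\text{any $p$ points and any $p$-edge forest have more than $p^2/4$ disagreements.}
\end{equation}

Let $q=\lceil4d/p\rceil$. Suppose the larger class has an $\alpha$-eluder sequence of length $qp+4p$. Its points are distinct by definition. Since $\tau\le|g_\theta|\le\varepsilon$, a witness pair at position $i$ that contains $0$ forces $(i-1)\tau^2<\varepsilon^2$, that is, $i\le d$. So the last $4p$ witness pairs are edges on $[2N]$. Let $\nu$ be the number of vertices that they touch. We claim that $\nu\ge2p$.

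First suppose $\alpha<2\tau$. Nonzero differences between the $g_\theta$ are at least $2\tau$, so each of these pairs has equal values at all earlier points. Each of the last $4p$ points then strictly refines the partition of the $\nu$ vertices by their values so far. Hence $\nu>4p$.

Now suppose $\alpha\ge2\tau$. Then the action at each of these positions is an endpoint of its witness edge. No action occurs three times. Indeed, at a third occurrence the two earlier ones would contribute at least $2(\varepsilon-\tau)^2>(\varepsilon+\tau)^2>\alpha^2$ to the witness sum. Hence $4p\le2\nu$, and the claim holds.

The witness graph has no isolated vertices, so it contains a forest with $p\le\nu/2$ edges. A disagreement contributes at least $4\tau^2$ to the witness sum, and $\alpha<2\varepsilon$. So each edge has fewer than $d$ disagreements on the first $qp$ points. The total is less than $pd\le qp^2/4$. This contradicts \eqref{eq:forest}, applied to $q$ blocks of $p$ points. The eluder dimension is therefore less than $qp+4p\le Cd$.

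In the smaller class we must have $\alpha<2\tau$, and witness pairs have no earlier disagreements. The same argument with $q=1$ gives the bound $5p$.

\emph{Part (b).} Encode outcomes as $\pm1$. For a list $o=(z_i,y_i)_i$ of at most $T$ risky points and outcomes, put
\[
\ell_\xi(o)=\prod\nolimits_i(1+2\tau y_i\xi(z_i)),\qquad\bar\ell=\E_\xi\ell_\xi,\qquad\rho_\xi=\ell_\xi/\bar\ell.
\]
For every learner, these are the likelihood ratios $dQ_\xi/dQ_0$, $dQ/dQ_0$ and $dQ_\xi/dQ$. Let $B=N^{1/4}$ and $\varphi=\E_\xi\min\{\rho_\xi,B\}\le1$.

There are at most $N^{3T}$ lists. By Hoeffding's inequality, except with probability $2N^{3T}\exp(-\sqrt N/5000)<1/2$, both halves $\Theta\in\{[N],[2N]\setminus[N]\}$ satisfy
\begin{equation}\label{eq:cover}
\frac1N\sum_{\theta\in\Theta}\min\{\rho_{\xi_\theta}(o),B\}\ge\varphi(o)-0.01\qquad\text{for every list }o.
\end{equation}
This condition does not involve the learner.

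Now fix a learner, and modify it to play safely after $\lfloor n\rfloor$ risky plays. Then $E$ is the event that the modification never takes effect, so it suffices to study the modified learner. Under $Q_0$, each risky play multiplies $\ell_\xi^2$ by a factor of conditional mean $1+4\tau^2$. Hence $\E_{Q_0}\ell_\xi^2\le\exp(4\tau^2n)=N^{1/8}$. Therefore
\begin{align*}
\E_Q(1-\varphi)\le\E_\xi Q_\xi(\rho_\xi>B)&\le\E_\xi Q_\xi(\ell_\xi>B/100)+Q(\bar\ell<0.01)\\
&\le100N^{-1/8}+0.01\le0.02.
\end{align*}
Integrating \eqref{eq:cover} over $E^c$ with respect to $Q$ gives $Q_-(E^c)\ge Q(E^c)-0.03$. This is the first inequality.

For $\theta\le N$, the law of the game with $g_\theta$ agrees with $Q_{\xi_\theta}$ on histories in which action $\theta$ is not played. A history contains at most $T$ actions. Removing their terms from \eqref{eq:cover} loses at most $TB/N\le0.01$. Integrating over $E$ gives
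\[
Q_+(E\text{ holds and action $\theta$ is never played})\ge Q(E)-0.04,
\]
which implies the second inequality.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bandit-lb}}

\paragraph{Part (a).}
Use Lemma~\ref{lem:hard} with $S=1$, and note that $n=32R/\varepsilon$. Let $f_\theta$ be the mean reward function given by $g_\theta$. Set $\cF_1=\{f_\theta:\theta>N\}$ and $\cF_2=\{f_\theta:\theta\in[2N]\}$. The eluder bounds follow from Lemma~\ref{lem:hard}(a).

Let $f^*=f_\theta$ with $\theta\le N$. Every $f\in\cF_1$ differs from $f^*$ by $\varepsilon\pm\tau$ at $x^*=\theta$, and by at most $2\tau$ elsewhere. So $\Gamma\in[\varepsilon-\tau,\varepsilon+\tau]$.

On $\cF_1$, a risky play costs at least $\varepsilon/2-\tau\ge\varepsilon/3$. Thus $\cR_T\le R$ implies $E$, and $Q_-(E)\ge3/4$. By Lemma~\ref{lem:hard}(b), there is $\theta\le N$ such that, under $f_\theta$, action $\theta$ is never played with probability at least $0.68$. Every other action costs at least $\varepsilon/2$, which proves (a).

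For the padding in Remark~\ref{rem:sharp}, add $d_1$ actions on which all $f_\theta$ vanish. Add to both classes $d_1$ copies of one member of $\cF_1$, each raised to $1/4$ at a different new action. The eluder dimension of $\cF_1$ becomes at least $d_1$, and each eluder dimension grows by at most $d_1$. Under every $f_\theta$, the new actions are uninformative and cost at least $1/2$. The argument and the range of $\Gamma$ are unchanged.

\paragraph{Part (b).}
Let $R=A\sqrt T$, $\varepsilon=d/(144R)$ and $\Delta=1/(4\sqrt T)$. Then $\Delta\le\varepsilon\le1/8$ and $R/\varepsilon\le T/2$. Use standard Gaussian noise and actions $0,\dots,d$. Let
\[
f_0(x)=\tfrac12-\varepsilon\one\{x\ne0\},\qquad f_k(x)=f_0(x)+\Delta+2\varepsilon\one\{x=k\}\quad(k\in[d]).
\]
Modify the learner to play $0$ after $\lfloor R/\varepsilon\rfloor$ nonzero plays. Under $f_0$, the modification never takes effect with probability at least $3/4$.

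Under $f_0$, the modified learner plays some $k\in[d]$ at most $R/(\varepsilon d)$ times in expectation. The Kullback--Leibler divergence between its laws under $f_0$ and $f_k$ is then at most
\[
\frac{T\Delta^2}2+\frac{(3\varepsilon)^2R}{2\varepsilon d}=\frac1{16}.
\]
By Pinsker's inequality, under $f_k$ the modification never takes effect with probability at least $1/2$. On that event action $0$ is played at least $T/2$ times, so $\cR_T\ge\varepsilon T/2=d\sqrt T/(288A)$.
\qed

\subsection{Proof of Theorem~\ref{thm:mdp-lb}}

Use Lemma~\ref{lem:hard} with $K$ rounds and $S=N$. Again $n=32R/\varepsilon$. From $s_1$, every action leads to a uniform context. From a context, the MDP moves to a state $+$ or a state $-$ according to the outcome of the game. Both of these states lead to $-$. The reward is $1$ at $+$ and $0$ elsewhere.

Let $P_0$ correspond to $g=0$, and $P_\theta$ to $g_\theta$ for $\theta\in[N]$. Every nonzero $V\in\cV_2$ has $V(+)=1$ and $V(-)=0$. So the differences in $\cM_2$ equal one third of the differences of the functions $g$ at risky context--action pairs with $V\ne0$, and they vanish elsewhere. Hence $d_2\le Cd$. Under $P_\theta$ we have $J^*=\frac12+\varepsilon$ and $\hat J(P_0)=J(P_0)=\frac12+\frac\varepsilon2$, so $\Gamma=\varepsilon/2$.

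Let $q_k$ be the fraction of contexts at which the $k$-th policy is risky. Under $P_0$, the regret is $\frac\varepsilon2\sum_kq_k$. Count the risky plays in those episodes $k$ with $q_1+\dots+q_k\le2R/\varepsilon$. This count has mean at most $2R/\varepsilon=n/16$. Markov's inequality gives $Q_0(E)\ge3/4-1/16$.

The laws $Q_0$ and $Q$ agree on the event that no context repeats, which has probability at least $1-K^2/N$. So $Q(E)\ge0.68$. By Lemma~\ref{lem:hard}(b), there is $\theta$ such that, under $P_\theta$, action $\theta$ is never played at a context with probability at least $0.64$.

Finally, let $p_k$ be the fraction of contexts at which the $k$-th policy chooses $\theta$. Since $(1-p)\exp(p)\le1$, the process
\[
\one\{\theta\text{ is not played at a context in episodes }1,\dots,k\}\,\exp(p_1+\dots+p_k)
\]
is a supermartingale. So the probability that $\theta$ is never played while $\sum_kp_k>K/2$ is at most $\exp(-K/2)$. With probability at least $0.64-\exp(-K/2)\ge1/2$, we therefore have
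\[
\cR(T)\ge\frac\varepsilon2\sum_{k=1}^K(1-p_k)\ge\frac{\varepsilon K}4.
\]
This completes the proof.
\qed

\end{document}
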